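# On Commutation Relations and Physical Realizability of Nonlinear Quantum Stochastic Differential Equations with Counting Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a polynomial quantum stochastic differential equation (QSDE) which preserves the canonical commutation relations must be physically realizable when photon counting terms are allowed. The answer is no, already for one mode and two field channels. If the system parameters may be arbitrary operators on the Schwartz space, only the counting coefficients can obstruct realizability. When the counting coefficients of the positions depend on the positions alone, we give necessary and sufficient conditions for realizability, both with and without auxiliary channels. We also give a two-mode QSDE which preserves the commutation relations and predicts a negative mean for a nonnegative observable.

## 1 Introduction

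A coherent feedback controller is itself a quantum system, so the equations produced by a design method must be those of an open quantum system [1,2]. Such a system is specified by a scattering matrix $\mathbb S$, a coupling vector $\mathbb L$ and a Hamiltonian $\mathbb H$ [3]. A QSDE which arises from such a triple is called *physically realizable*. The standard test is that the QSDE should preserve the canonical commutation relations. For a linear state equation driven by quantum Wiener processes, this test is also sufficient [1].

Particular nonlinear classes were studied in [4,5]. Emzir, Woolley and Petersen [6] characterized realizability for general nonlinear drift and diffusion coefficients, and showed that it implies preservation of the commutation relations. They take $\mathbb S$ to be constant, which removes the counting term from the QSDE. This term is present whenever the scattering depends on the system, as it does for radiation pressure on a mirror [7].

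In this article we restore the counting term and ask whether the standard test remains sufficient. For polynomial QSDEs with $m$ modes and $n$ channels, we prove the following.

1. Suppose the commutation relations are preserved and the counting coefficients come from a scattering matrix. Then $\mathbb L$ and $\mathbb H$ exist, although they need not be polynomials (Theorem 6).
2. The scattering matrix need not exist, even for $m=1$ and $n=2$ (Theorem 8).
3. Suppose the commutation relations are preserved and the counting coefficients of the positions depend only on the positions. Then the QSDE determines $n$ locally invertible maps of $\mathbb R^m$. It is realizable exactly when they are bijective (Theorem 11). It is realizable with auxiliary vacuum channels exactly when they are injective (Theorem 13).
4. In this class, the test is sufficient for counting coefficients of degree at most two, and fails in degree three. Auxiliary channels always repair the failure for one mode, but not for two (Corollaries 12 and 15).

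The algebraic conditions used below are the structure equations of Evans and Hudson [8]. Their cohomological interpretation goes back to [8,9], and no novelty is claimed for the case without counting terms. It is classical that commutation relations on a dense domain need not integrate [10, Section VIII.5], and that a positive functional on the polynomial algebra need not come from a density operator [11]. The issue here is whether polynomial coefficients can produce such behavior.

The closest result known to us is due to Zhu [12]. He used Alpöge's three-dimensional counterexample to the Jacobian conjecture (see [13,14]) to obtain a polynomial canonical transformation with no unitary implementation. In our setting this is an example with $m=3$ and $n=1$. Our examples have fewer modes and do not rely on that counterexample. They use a matrix form of Boole's transformation $w\mapsto w-1/w$ [15].

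Section 2 contains the definitions and two preliminary results. Section 3 gives the single mode counterexample and the realizability criteria. Section 4 treats a further obstruction which appears for multiple modes. Section 5 gives two examples, and Section 6 concludes.

### 1.1 Notation

We set $\hbar=1$ and $\mathfrak h=L^2(\mathbb R^m)$. The Schwartz space is $\mathscr S$, and $\mathscr S'$ is the space of tempered distributions. The observables $\mathbf x=(q_1,\dots,q_m,p_1,\dots,p_m)$, with $p_j=-i\partial/\partial q_j$, satisfy $[x_j,x_k]=i\Sigma_{jk}$, where $\Sigma$ is the standard symplectic matrix. Adjoints are written $^*$ and adjoint transposes $^\dagger$.

The algebra of polynomials in $\mathbf x$ is $\mathcal P$. It is contained in the algebra $\mathcal M$ of operators $X:\mathscr S\to\mathscr S$ which have an adjoint $X^*:\mathscr S\to\mathscr S$. Such operators are continuous by the closed graph theorem. We write $X\ge0$ if $\langle\psi,X\psi\rangle\ge0$ for all Schwartz vectors $\psi$. The Jacobian matrix of a map $\phi$ is $\phi'$.

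## 2 Preliminaries

The proofs of Lemma 3 and Proposition 5 are given in the Appendix.

### 2.1 QSDEs with Counting Terms

We consider the equations

$$dx_j=f_j\,dt+d\mathbf A^\dagger\mathbf g_j+\mathbf g_j^\dagger d\mathbf A+\operatorname{tr}(\mathbf h_j\,d\mathbf\Lambda^\top),\qquad 1\le j\le 2m, \tag{1}$$

where $f_j=f_j^*\in\mathcal P$, $\mathbf g_j\in\mathcal P^{n\times1}$ and $\mathbf h_j=\mathbf h_j^\dagger\in\mathcal P^{n\times n}$. The matrices $\mathbf Y_j=x_j\mathbf I+\mathbf h_j$ describe the observables just after a photon has been scattered. We call $(\mathbf Y_1,\dots,\mathbf Y_{2m})$ the *jump* of (1).

The nonzero Itô products are

$$dA_a\,dA_b^*=\delta_{ab}\,dt,\quad dA_a\,d\Lambda_{bc}=\delta_{ab}\,dA_c,\quad d\Lambda_{ab}\,dA_c^*=\delta_{bc}\,dA_a^*,\quad d\Lambda_{ab}\,d\Lambda_{cd}=\delta_{bc}\,d\Lambda_{ad}.$$

Setting the coefficients of $d[x_j,x_k]$ equal to zero gives the following conditions.

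**Definition 1.** The QSDE (1) *preserves the commutation relations* if, for all $j,k$,

$$[\mathbf Y_j,\mathbf Y_k]=i\Sigma_{jk}\mathbf I, \tag{2a}$$

$$\mathbf Y_j\mathbf g_k-\mathbf g_kx_j=\mathbf Y_k\mathbf g_j-\mathbf g_jx_k, \tag{2b}$$

$$[f_j,x_k]+[x_j,f_k]+\mathbf g_j^\dagger\mathbf g_k-\mathbf g_k^\dagger\mathbf g_j=0. \tag{2c}$$

Condition (2a) says that $x_j\mapsto\mathbf Y_j$ extends to a unital $*$-homomorphism $\sigma:\mathcal P\to\mathcal P^{n\times n}$. The other two conditions hold, for instance, when all $f_j$ and $\mathbf g_j$ vanish.

For a column $\mathbb L$, put $\mathcal D_{\mathbb L}(X)=\mathbb L^\dagger X\mathbb L-\frac12(\mathbb L^\dagger\mathbb LX+X\mathbb L^\dagger\mathbb L)$. The Heisenberg equation of the system $(\mathbb S,\mathbb L,\mathbb H)$ is (1) when

$$\mathbb S\mathbf Y_j=x_j\mathbb S,\qquad \mathbb S\mathbf g_j=[x_j,\mathbb L],\qquad f_j=-i[x_j,\mathbb H]+\mathcal D_{\mathbb L}(x_j). \tag{3}$$

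**Definition 2.** The QSDE (1) is *physically realizable* if (3) holds with a unitary $\mathbb S\in\mathcal M^{n\times n}$, with $\mathbb L\in\mathcal M^{n\times1}$, and with $\mathbb H=\mathbb H^*\in\mathcal M$.

It is *realizable with auxiliary channels* if, for some $n'\ge n$, (3) holds with

- an isometry $\mathbb S:\mathfrak h^n\to\mathfrak h^{n'}$ which maps $\mathscr S^n$ into $\mathscr S^{n'}$;
- a continuous map $\mathbb L:\mathscr S\to\mathscr S^{n'}$;
- a continuous symmetric map $\mathbb H:\mathscr S\to\mathscr S'$.

In the second definition, $\mathbb S$ represents the first $n$ columns of a larger scattering matrix. The other columns contribute only counting terms which vanish when the auxiliary inputs are in the vacuum state. As in [6], both definitions are conditions on the coefficients. They make no assertion about solving the equation for the unitary evolution.

### 2.2 Potentials of Operator Vectors

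The following lemma extends the curl criterion of [6] to operators on the Schwartz space.

**Lemma 3.** *Let $G_1,\dots,G_{2m}:\mathscr S\to\mathscr S'$ be continuous, with $[x_j,G_k]=[x_k,G_j]$. Then there is a continuous $L:\mathscr S\to\mathscr S'$, unique up to an additive constant, such that $[x_j,L]=G_j$. If all $G_j$ map $\mathscr S$ into $\mathscr S$, then $L$ does so continuously. If all $G_j$ belong to $\mathcal M$, or to $\mathcal P$, then so does $L$.*

### 2.3 Position Jumps and Their Branches

For $1\le j\le m$, write $\mathbf Q_j=\mathbf Y_j$ and $\mathbf P_j=\mathbf Y_{m+j}$.

**Definition 4.** A *position jump* is a jump satisfying (2a) in which the entries of $\mathbf Q_1,\dots,\mathbf Q_m$ are polynomials in $q=(q_1,\dots,q_m)$ alone.

No special form is assumed for $\mathbf P_j$, $f_j$ or $\mathbf g_j$.

**Proposition 5.** *For every position jump there are real analytic maps $\phi_a:\mathbb R^m\to\mathbb R^m$ and $e_a:\mathbb R^m\to\mathbb C^n$, $1\le a\le n$, with the following properties.*

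*a) Each $\phi_a$ is a local diffeomorphism, and $e_a^\dagger e_b=\delta_{ab}\,|\det\phi_a'|$.*

*b) Let $D_{a,j}$ denote $\partial/\partial u_j$ in the local coordinates $u=\phi_a(q)$. For every smooth function $\chi$,*

$$\mathbf Q_j(\chi e_a)=\phi_{a,j}\,\chi e_a,\qquad \mathbf P_j(\chi e_a)=-i(D_{a,j}\chi)e_a. \tag{4}$$

*c) The operators $\mathbf V_{jk}=i[\mathbf P_j,q_k]$ are Hermitian matrices of polynomials in $q$. The vector $e_a$ is an eigenvector of $\mathbf V_{jk}$, and its eigenvalue is the $(k,j)$ entry of $(\phi_a')^{-1}$.*

*d) The maps $\phi_a$ and $e_a$, and all their derivatives, are polynomially bounded.*

We call $\phi_1,\dots,\phi_n$ the *branches* of the jump. Their values at $q$ are the joint eigenvalues of the commuting matrices $\mathbf Q_j(q)$. By analyticity, the branches are unique up to order.

We will use three standard facts.

- **(F1)** A smooth local diffeomorphism $\phi:\mathbb R^m\to\mathbb R^m$ is bijective if and only if $|\phi(q)|\to\infty$ as $|q|\to\infty$. It is bijective if $\|\phi'(q)^{-1}\|\le C(1+|q|)$ [16,17].
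- **(F2)** A continuous semialgebraic function on $\mathbb R^m$ is polynomially bounded. If it tends to $+\infty$ at infinity, it is at least $c|q|^\alpha-C$ for some $c,\alpha,C>0$ [18, Section 2.6].
- **(F3)** The eigenvalues of a Hermitian matrix which depends analytically on one real parameter can be labeled analytically [19, Section II.6].

## 3 Main Results

We first show that the drift and diffusion coefficients cause no obstruction beyond (2). This holds for every jump and all $m,n$.

**Theorem 6.** *The QSDE (1) is physically realizable if and only if it preserves the commutation relations and there is a unitary $\mathbb S\in\mathcal M^{n\times n}$ with $\mathbb S\mathbf Y_j=x_j\mathbb S$ for all $j$. The same statement holds for realizability with auxiliary channels, with $\mathbb S$ an isometry as in Definition 2.*

*Proof.* Let $\mathbb S$ be an isometry as in Definition 2 with $\mathbb S\mathbf Y_j=x_j\mathbb S$. Since $\mathbb S$ is injective, (2a) holds. The maps $\mathbf G_j=\mathbb S\mathbf g_j$ are continuous from $\mathscr S$ to $\mathscr S^{n'}$ and satisfy

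$$\mathbb S(\mathbf Y_j\mathbf g_k-\mathbf g_kx_j)=[x_j,\mathbf G_k],\qquad \mathbf G_j^\dagger\mathbf G_k=\mathbf g_j^\dagger\mathbf g_k .$$

By Lemma 3 and the Jacobi identity, (2b) is therefore equivalent to the existence of a continuous $\mathbb L:\mathscr S\to\mathscr S^{n'}$ with $\mathbf G_j=[x_j,\mathbb L]$.

For such an $\mathbb L$, expansion gives the following identity between maps from $\mathscr S$ to $\mathscr S'$:

$$\mathcal D_{\mathbb L}(x_jx_k)=\mathcal D_{\mathbb L}(x_j)x_k+x_j\mathcal D_{\mathbb L}(x_k)+\mathbf G_j^\dagger\mathbf G_k .$$

Since $\mathcal D_{\mathbb L}(1)=0$, the operators $\mathcal D_{\mathbb L}(x_j)$ satisfy (2c) in place of $f_j$. Hence (2c) is equivalent to $[x_j,c_k]=[x_k,c_j]$, where $c_j=f_j-\mathcal D_{\mathbb L}(x_j)$. By Lemma 3, this is equivalent to $c_j=-i[x_j,\mathbb H]$ for some $\mathbb H$. The $c_j$ are symmetric, so we may replace $\mathbb H$ by $(\mathbb H+\mathbb H^*)/2$.

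Finally, suppose $\mathbb S\in\mathcal M^{n\times n}$. Then the entries of $\mathbf G_j$ lie in $\mathcal M$. By Lemma 3 so do those of $\mathbb L$, and therefore so do $c_j$ and $\mathbb H$. ∎

**Corollary 7.** *If all $\mathbf h_j$ vanish, then (1) is physically realizable if and only if it preserves the commutation relations. In that case $\mathbb L$ and $\mathbb H$ can be chosen polynomial.*

*Proof.* Take $\mathbb S=\mathbf I$ and use the polynomial case of Lemma 3. ∎

We now show that this equivalence fails with counting terms. Let $m=1$ and $n=2$, and define

$$\mathbf T=\begin{bmatrix}q&1\\1&0\end{bmatrix},\qquad \mathbf T^{-1}=\begin{bmatrix}0&1\\1&-q\end{bmatrix},\qquad \mathbf R=p\mathbf I+\mathbf T^{-1}p\,\mathbf T^{-1}=\begin{bmatrix}2p&-pq\\-qp&2p+qpq\end{bmatrix}.$$

These matrices are polynomial and self-adjoint. Since $[\mathbf T,p]=i\operatorname{diag}(1,0)$ and $\mathbf T^{-1}\operatorname{diag}(1,0)\mathbf T^{-1}=\operatorname{diag}(0,1)$, we have

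$$[\mathbf T,\mathbf R]=i\mathbf I. \tag{5}$$

Thus $(\mathbf T,\mathbf R)$ is a canonical pair whose position has a polynomial inverse. The identity $q\mathbf I=\mathbf T-\mathbf T^{-1}$ is the link with Boole's transformation.

**Theorem 8.** *The single mode, two-channel QSDE with $f_j=0$, $\mathbf g_j=0$ and jump*

$$\mathbf Q=\mathbf T^2,\qquad \mathbf P=\tfrac14(\mathbf T^{-1}\mathbf R+\mathbf R\mathbf T^{-1}) \tag{6}$$

*preserves the commutation relations and is not physically realizable. In fact, no unitary operator $\mathbb S$ on $\mathfrak h^2$ satisfies $\mathbb S\mathbf Q\psi=q\,\mathbb S\psi$ for all $\psi\in\mathscr S^2$.*

*Proof.* By (5), $[\mathbf T^2,\mathbf R]=2i\mathbf T$, and so $[\mathbf Q,\mathbf P]=i\mathbf I$. The multiplication operator $\mathbf T^2$ is nonnegative and essentially self-adjoint on $\mathscr S^2$. If $\mathbb S$ existed, then $\mathbb S^\dagger q\,\mathbb S$ would be a self-adjoint extension of $\mathbf T^2$, and hence its closure. This is impossible because the spectrum of $q$ is $\mathbb R$. ∎

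**Remark 9.** The failure can be an arbitrarily small perturbation of a realizable linear QSDE. In (6), substitute $(\varepsilon q,p/\varepsilon)$ for $(q,p)$, and take $((\mathbf Q-\mathbf I)/\varepsilon,\ \varepsilon\mathbf P)$ as the jump. Its coefficients are polynomial in $\varepsilon$. For $\varepsilon>0$ the new position is bounded below, so the proof above applies. For $\varepsilon=0$ the jump is $(q\mathbf T(0),p\mathbf T(0))$. This is realized by applying the parity operator on the $-1$ eigenspace of $\mathbf T(0)$.

To characterize the realizable position jumps, we first construct a candidate scattering matrix.

**Lemma 10.** *If all branches of a position jump are injective, there is an isometry $\mathbb S$ of $\mathfrak h^n$ which maps $\mathscr S^n$ into itself and satisfies $\mathbb S\mathbf Y_j=x_j\mathbb S$. If all branches are bijective, then $\mathbb S$ is unitary and belongs to $\mathcal M^{n\times n}$.*

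*Proof.* For $\psi=\sum_a\chi_ae_a$, put $(\mathbb S\psi)_a=\chi_a\circ\phi_a^{-1}$ on the image of $\phi_a$, and zero elsewhere. By Proposition 5a) and a change of variables, $\mathbb S$ is an isometry.

By (4), $X\mathbb S\psi=\mathbb S\sigma(X)\psi$ for $X\in\mathcal P$ and smooth compactly supported $\psi$. In particular, $\|X\mathbb S\psi\|=\|\sigma(X)\psi\|$. The seminorms $\|X\,\cdot\,\|$ define the Schwartz topology. By density, $\mathbb S$ maps $\mathscr S^n$ into itself and the intertwining relation holds there.

If the branches are bijective, then $\mathbb S$ is unitary and $\mathbb S^\dagger\Psi=\sum_a(\Psi_a\circ\phi_a)e_a$. The function $\min_a|\phi_a(q)|^2$ is the least eigenvalue of $\sum_j\mathbf Q_j(q)^2$, so it is continuous and semialgebraic. By (F1) and (F2), it grows at least like a positive power of $|q|$. Together with Proposition 5d), this shows that $\mathbb S^\dagger$ preserves $\mathscr S^n$. ∎

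**Theorem 11.** *Suppose (1) preserves the commutation relations and has a position jump. Then the following conditions are equivalent.*

1. *The QSDE is physically realizable.*
2. *Every branch is a bijection of $\mathbb R^m$.*
3. *The least eigenvalue of $\sum_{j=1}^m\mathbf Q_j(q)^2$ tends to infinity as $|q|\to\infty$.*

*Proof.* The eigenvalues of $\sum_j\mathbf Q_j^2$ are $|\phi_a|^2$, so conditions 2 and 3 are equivalent by (F1). Condition 2 implies condition 1 by Lemma 10 and Theorem 6.

Now assume condition 1. We count preimages, as is done in [12] for a scalar map. By duality, $\mathbb S$ extends to a bijection of $(\mathscr S')^n$ with $\mathbb S\mathbf Q_j=q_j\mathbb S$. Hence, for every $u\in\mathbb R^m$, the space

$$E_u=\{\psi\in(\mathscr S')^n:\ \mathbf Q_j\psi=u_j\psi\ \text{ for all } j\}$$

equals $\mathbb S^\dagger(\delta_u\mathbb C^n)$ and has dimension $n$.

On the other hand, write $\psi=\sum_a\chi_ae_a$ with distributions $\chi_a$. The equations defining $E_u$ become $(\phi_{a,j}-u_j)\chi_a=0$. Since $\phi_a$ is a local diffeomorphism, they say that $\chi_a$ is a locally finite combination of point masses on $\phi_a^{-1}(u)$. The distributions $\delta_qe_a$ with $\phi_a(q)=u$ are independent elements of $E_u$. There are therefore finitely many of them, and they form a basis.

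Thus, for every $u$, exactly $n$ pairs $(a,q)$ satisfy $\phi_a(q)=u$. Consider the local diffeomorphism $(a,q)\mapsto\phi_a(q)$ from $n$ disjoint copies of $\mathbb R^m$ to $\mathbb R^m$. Disjoint neighborhoods of the $n$ points of one fiber account for all points of nearby fibers, so this map is a covering. Since $\mathbb R^m$ is simply connected, each copy is mapped bijectively. ∎

Condition 3 involves only the given polynomial coefficients, so the branches need not be computed.

**Corollary 12.** *Suppose (1) preserves the commutation relations and has a position jump.*

*a) If the entries of all $\mathbf h_j$ have degree at most two, then (1) is physically realizable. This is false for degree three.*

*b) If $m=1$, then (1) is physically realizable if and only if $\mathbf V=i[\mathbf P,q]$ is constant.*

*Proof.* If all $\mathbf V_{jk}$ have degree at most one, then $\|(\phi_a')^{-1}\|\le C(1+|q|)$ by Proposition 5c). The branches are then bijective by (F1). This proves the first assertion in a) and sufficiency in b).

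Conversely, let $m=1$ and let the branches be bijective. Apply (F3) at $s=0$ to $s^d\mathbf Q(1/s)$, where $d=\deg\mathbf Q$. It follows that near each of $+\infty$ and $-\infty$, every branch is a convergent Laurent series in $1/q$ with finitely many positive powers of $q$. The branch is unbounded there, so its leading power of $q$ is at least one. Hence $1/\phi_a'$ is bounded on $\mathbb R$. These functions are the eigenvalues of the Hermitian polynomial matrix $\mathbf V$, which is therefore constant.

Finally, the jump $(\mathbf T,\mathbf R)$ has degree three, and $i[\mathbf R,q]=\mathbf I+\mathbf T^{-2}$ is not constant. This proves the second assertion in a). ∎

## 4 Multiple Modes and Auxiliary Channels

A local diffeomorphism of $\mathbb R$ is injective, so a single mode branch can only fail to be surjective. With multiple modes a branch may overlap itself. The next theorem shows that this is a stronger obstruction.

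**Theorem 13.** *Suppose (1) preserves the commutation relations and has a position jump. Then the following conditions are equivalent.*

1. *The QSDE is realizable with auxiliary channels.*
2. *For every $X\in\mathcal P$ with $X\ge0$, we have $\sigma(X)\ge0$.*
3. *Every branch is injective.*

*Proof.* Condition 3 implies condition 1 by Lemma 10 and Theorem 6. Condition 1 implies condition 2 because $\langle\psi,\sigma(X)\psi\rangle=\langle\mathbb S\psi,X\mathbb S\psi\rangle$. Suppose now that $\phi=\phi_a$ is not injective, so that $m\ge2$. We construct an $X$ which violates condition 2.

*Step 1: a simple loop whose lift is not closed.* Join two distinct points with the same image by a segment. Its image is a closed path. Since $\phi$ is a local diffeomorphism, a sufficiently fine inscribed polygon also has a lift joining the two points. After subdivision, this polygon is an edge path in a finite graph embedded in $\mathbb R^m$.

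Among the closed edge paths in this graph which have a lift with distinct endpoints, choose one with the fewest edges. It has no proper closed subpath. Indeed, such a subpath would either lift with distinct endpoints, or lift to a closed path and be removable. Both cases contradict minimality. By uniqueness of lifts, the path is also not one edge traversed twice. It is therefore a simple polygon. Rounding its corners inside small charts of $\phi$ gives a smooth embedded circle with a lift whose endpoints differ.

Choose tubular coordinates $(\theta,z)\in(\mathbb R/2\pi\mathbb Z)\times B$ around this circle, where $B\subset\mathbb R^{m-1}$ is a ball. The coordinate map lifts through $\phi$ near the arc $[0,2\pi]\times\{0\}$. The lift is a local diffeomorphism which is injective on this compact arc. Hence it is injective on $(-\delta,2\pi+\delta)\times B$ when $\delta>0$ and $B$ are small.

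*Step 2: a nonnegative form which becomes negative.* Write Lebesgue measure on the tube as $\rho^2d\theta\,dz$ with $\rho>0$. Fix a nonzero $\kappa\ge0$ in $C_c^\infty(B)$, and put

$$\mathcal E(\eta)=\int\kappa(z)\Big(\big|(\partial_\theta-\tfrac i2)(\rho\eta)\big|^2-\tfrac14|\rho\eta|^2\Big)\,d\theta\,dz. \tag{7}$$

Since $(k-\frac12)^2\ge\frac14$ for all integers $k$, Fourier expansion in $\theta$ gives $\mathcal E(\eta)\ge0$ for $\eta\in\mathscr S$. With $p_0=1$, we can write

$$\mathcal E(\eta)=\sum_{j,k=0}^m\langle p_j\eta,M_{jk}\,p_k\eta\rangle,$$

where $M$ is a continuous, compactly supported, Hermitian matrix function on $\mathbb R^m$.

Let $\chi$ be a test function supported in the lifted tube, and put $\mathbf P_0=\mathbf I$. By Proposition 5a) and b), the number

$$\sum_{j,k=0}^m\big\langle\mathbf P_j(\chi e_a),(M_{jk}\circ\phi)\,\mathbf P_k(\chi e_a)\big\rangle \tag{8}$$

is the integral (7) for $\chi$, with $\theta$ ranging over $(-\delta,2\pi+\delta)$. This interval is longer than $2\pi$, so its lowest Dirichlet eigenvalue is less than $\frac14$. It therefore supports a test function $\alpha$ with $\int|\alpha'|^2<\frac14\int|\alpha|^2$. The choice $\rho\chi=e^{i\theta/2}\alpha(\theta)\kappa(z)$ makes (8) negative.

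*Step 3: passage to polynomials.* Let the ball $|u|\le r$ contain the support of $M$ and the image of the support of $\chi$. Choose a Hermitian polynomial matrix $M_1$ within $\varepsilon$ of $M$ on $|u|\le3r$. For large $N$, the polynomial matrix

$$\widetilde M=M_1+\big(\varepsilon+(|u|/2r)^{2N}\big)\mathbf I$$

satisfies $\widetilde M\ge M$ everywhere, and is within $3\varepsilon$ of $M$ on $|u|\le r$.

Put $X=\sum_{j,k}p_j\widetilde M_{jk}(q)p_k$. Then $\langle\eta,X\eta\rangle\ge\mathcal E(\eta)\ge0$. However, $\langle\chi e_a,\sigma(X)\chi e_a\rangle$ equals (8) with $\widetilde M$ in place of $M$. This is negative when $\varepsilon$ is small. ∎

The next proposition produces overlapping branches. The eigenvalues of $\mathbf T(q)$ are $\lambda_\pm(q)=\frac12(q\pm\sqrt{q^2+4})$, which map $\mathbb R$ onto the positive and negative half-lines.

**Proposition 14.** *Let $F_1,\dots,F_m\in\mathbb R[w_1^{\pm1},w_2,\dots,w_m]$ satisfy $\det F'=cw_1^r$, with $c\ne0$ and $r\in\mathbb Z$. Then there is a two-channel position jump with branches $F(\lambda_\pm(q_1),q_2,\dots,q_m)$.*

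*Proof.* Let $\mathcal A$ be the algebra of differential operators with coefficients in $\mathbb C[w_1^{\pm1},w_2,\dots,w_m]$. Its defining relations are the canonical commutation relations and the invertibility of $w_1$. By (5), there is a $*$-homomorphism $\tau:\mathcal A\to\mathcal P^{2\times2}$ which sends $(w_1,-i\partial_1)$ to the pair $(\mathbf T,\mathbf R)$ of the first mode, and $(w_j,-i\partial_j)$ to $(q_j\mathbf I,p_j\mathbf I)$ for $j\ge2$.

Since $\det F'$ is invertible in the coefficient ring, the commuting vector fields $D_j=\partial/\partial F_j$ belong to $\mathcal A$. They preserve the measure $|\det F'|\,dw$, so

$$\widehat P_j:=-i\big(D_j+\tfrac12\operatorname{div}D_j\big)=|\det F'|^{1/2}(-iD_j)|\det F'|^{-1/2}.$$

These elements of $\mathcal A$ are formally self-adjoint, commute with each other, and satisfy $[F_j,\widehat P_k]=i\delta_{jk}$. Take $\mathbf Q_j=\tau(F_j)$ and $\mathbf P_j=\tau(\widehat P_j)$. Diagonalizing $\mathbf T(q_1)$ gives the stated branches. ∎

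**Corollary 15.** *For $m=1$, every QSDE (1) which preserves the commutation relations and has a position jump is realizable with auxiliary channels. This is false whenever $m\ge2$ and $n\ge2$.*

*Proof.* The first statement follows from Theorem 13. For $m=n=2$, apply Proposition 14 to

$$F(w_1,w_2)=(w_1-3w_2^2,\ w_1w_2-2w_2^3). \tag{9}$$

Here $\det F'=w_1$ and $F(2,1)=F(2,-1)$. The branch containing $\lambda_+$ is therefore not injective. For larger $m$ and $n$, add modes and channels on which the jump is the identity. ∎

The map (9) is Whitney's cusp map, written as a sweep of tangent lines. Such sweeps also underlie the counterexamples to the Jacobian conjecture described in [13]. There the Jacobian factor is cancelled using an extra variable. Here it is made invertible using a second channel.

**Remark 16.** For $n=1$, Proposition 5c) shows that the single branch is a polynomial map with constant nonzero Jacobian determinant. Every such real map occurs, by the construction of $\widehat P_j$ above. For single channel position jumps, sufficiency of the standard test is therefore equivalent to bijectivity of all these maps of $\mathbb R^m$. This holds for $m=1$ and fails for $m\ge3$ [12–14]. We do not decide the case $m=2$, $n=1$.

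## 5 Examples

### 5.1 A Linear QSDE with a Nonpolynomial Realization

Let $m=n=1$ and consider

$$dq=0,\qquad dp=dA^*+dA+2q\,d\Lambda .$$

Conditions (2) hold, and the jump $(q,p+2q)$ is implemented by $\mathbb S=e^{iq^2}$. The proof of Theorem 6 gives

$$\mathbb L=i\int_0^qe^{is^2}\,ds,\qquad \mathbb H=\int_0^q\operatorname{Im}\big(\overline{\mathbb L(s)}\,\mathbb L'(s)\big)\,ds .$$

By the uniqueness in Lemma 3, $\mathbb S$ is determined up to a phase, and then $\mathbb L$ up to an additive constant. Thus this linear QSDE requires a Fresnel integral as its coupling operator. This is why Definition 2 allows parameters in $\mathcal M$.

### 5.2 A QSDE Which Predicts a Negative Mean for a Nonnegative Observable

Let $m=n=2$ and take the jump obtained from (9). Its positions are

$$\mathbf Q_1=\mathbf T(q_1)-3q_2^2\,\mathbf I,\qquad \mathbf Q_2=q_2\mathbf T(q_1)-2q_2^3\,\mathbf I .$$

The angular momentum $J=q_1p_2-q_2p_1$ has integer spectrum, so $X=J(J-1)\ge0$. We first show that $\sigma(X)$ is not nonnegative.

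The equation $F(w)=(\cos\theta,\sin\theta)$ is equivalent to

$$w_2^3+w_2\cos\theta=\sin\theta,\qquad w_1=\cos\theta+3w_2^2 .$$

For $0\le\theta\le\pi$, let $w_2$ be the largest real root, which is nonnegative. If $w_2>0$, then $\cos\theta+w_2^2=\sin\theta/w_2\ge0$, so $w_1>0$. If $w_2=0$, then $\theta=0$ and $w_1=1$. The root is therefore simple and depends continuously on $\theta$.

Extend this solution by the reflection $(\theta,w_2)\mapsto(-\theta,-w_2)$. We obtain a lift of the unit circle to the half-plane $w_1>0$, with the distinct endpoints $(2,\pm1)$. In polar coordinates, the quadratic form of $X=(J-\frac12)^2-\frac14$ is (7) with $\kappa\equiv1$. The test function in Step 2 of Theorem 13 therefore gives $\psi\in\mathscr S^2$ with $\langle\psi,\sigma(X)\psi\rangle<0$.

Let $\Omega$ be the ground state of the two oscillators. Polynomial multiples of $\Omega$ are dense in $\mathscr S$. Hence there is a column $\ell$ of polynomials in $q$ with $\langle\ell\Omega,\sigma(X)\ell\Omega\rangle<0$. For $Z\in\mathcal P$, define

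$$\gamma(Z)=\sigma(Z)\ell-\ell Z,\qquad \mathcal L(Z)=\ell^\dagger\sigma(Z)\ell-\tfrac12(\ell^\dagger\ell Z+Z\ell^\dagger\ell).$$

Both maps vanish at $Z=1$, and expansion gives

$$\gamma(ZW)=\gamma(Z)W+\sigma(Z)\gamma(W),\qquad \mathcal L(ZW)=\mathcal L(Z)W+Z\mathcal L(W)+\gamma(Z^*)^\dagger\gamma(W).$$

These are the Itô product rules. Therefore the polynomial QSDE with this jump, $\mathbf g_j=\gamma(x_j)$ and $f_j=\mathcal L(x_j)$ preserves the commutation relations, and the drift of any $Z\in\mathcal P$ is $\mathcal L(Z)$.

Start the system in $\Omega$ with vacuum inputs. Since $X\Omega=0$, the moment equations give

$$\langle X\rangle_0=0,\qquad \frac{d}{dt}\langle X\rangle_t\Big|_{t=0}=\langle\Omega,\mathcal L(X)\Omega\rangle=\langle\ell\Omega,\sigma(X)\ell\Omega\rangle<0 .$$

As $X\ge0$, no family of density operators starting at $\Omega$ satisfies these moment equations. This conclusion does not depend on the regularity assumptions in Definition 2.

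## 6 Conclusions

For polynomial QSDEs with counting terms, preservation of the commutation relations does not imply physical realizability. The only further requirement is that the jump be implemented by a scattering matrix. For position jumps, the commutation relations give local invertibility of the branches, realizability with auxiliary channels is equivalent to their injectivity, and physical realizability is equivalent to their bijectivity. For other jumps Theorem 6 still applies, but we have not obtained an explicit test for the existence of the scattering matrix.

## A Appendix

### A.1 Proof of Lemma 3

The Weyl correspondence [20, Chapter 2] is a bijection between continuous maps $\mathscr S\to\mathscr S'$ and tempered distributions on $\mathbb R^{2m}$. It identifies $\mathcal P$ with the polynomials, and $[x_j,\cdot\,]$ with $i\sum_k\Sigma_{jk}\partial_k$. After a linear change of coordinates, the hypothesis says that a one-form with tempered coefficients is closed.

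Such a form has a tempered primitive, unique up to a constant. Indeed, $\partial_1$ is surjective on tempered distributions, so we may subtract an exact form to remove the first coefficient. The remaining coefficients are then independent of the first variable, and we continue by induction. The same argument works with polynomials. This proves existence, uniqueness and the assertion about $\mathcal P$.

Suppose the $G_j$ map $\mathscr S$ into $\mathscr S$. Let $K=1+\sum_jx_j^2$ and $\mathfrak h_s=\{\psi\in\mathscr S':K^s\psi\in\mathfrak h\}$, so that $\mathscr S=\bigcap_s\mathfrak h_s$. Since the kernel of $L$ is tempered, $L\mathscr S\subset\mathfrak h_{-s}$ for some fixed $s$. By the product rule, $[K^r,L]$ maps $\mathscr S$ into $\mathscr S$ for every $r\in\mathbb N$. For $\psi\in\mathscr S$ we obtain

$$K^rL\psi=LK^r\psi+[K^r,L]\psi\in\mathfrak h_{-s}.$$

Thus $L\psi\in\mathfrak h_{r-s}$ for all $r$, and so $L\psi\in\mathscr S$. Continuity follows from the closed graph theorem. If all $G_j\in\mathcal M$, the same argument applies to $L^*$, because $[x_j,L^*]=-G_j^*$. ∎

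### A.2 Proof of Proposition 5

We find the normal form on one small ball and then continue it analytically.

*Step 1: local diagonalization.* Choose a point at which the number of distinct joint eigenvalues of $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_m)$ is maximal. Some real linear combination of the $\mathbf Q_j$ separates these eigenvalues. Its corresponding spectral projections $\Pi_b$ are smooth on a ball $O$ around the point. By maximality, each $\mathbf Q_j$ is scalar on their ranges. Thus $\mathbf Q_j=\sum_b\varphi_{b,j}\Pi_b$ on $O$, with smooth maps $\varphi_b$. Passing to a smaller ball, we may assume that each $\varphi_b$ has constant rank and that their images have disjoint closures.

By (2a), every polynomial $F$ satisfies

$$i[\mathbf P_j,F(\mathbf Q)]=(\partial_jF)(\mathbf Q). \tag{10}$$

For smooth $F$, put $F(\mathbf Q)=\sum_bF(\varphi_b)\Pi_b$. Polynomials are dense in $C^\infty(\mathbb R^m)$, so (10) holds on $O$ for all smooth $F$.

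Suppose $\varphi_b$ had rank less than $m$. After shrinking $O$, the constant rank theorem would give a smooth $F$ which vanishes on all the images but has nonzero gradient at a point of $\varphi_b(O)$. This contradicts (10). We may therefore assume that each $\varphi_b$ is a diffeomorphism onto its image.

Let $\chi\in C_c^\infty(O)$, and apply (10) to $F=\chi\circ\varphi_b^{-1}$, extended by zero. This gives

$$i[\mathbf P_j,\chi\Pi_b]=\frac{\partial\chi}{\partial\varphi_{b,j}}\,\Pi_b. \tag{11}$$

By locality, (11) holds for every smooth $\chi$ on $O$.

*Step 2: the momenta have order one.* By (11), $\mathbf V_{jk}=\sum_b(\partial q_k/\partial\varphi_{b,j})\Pi_b$ on $O$. Since $\mathbf V_{jk}$ is a differential operator with polynomial coefficients, it has order zero everywhere. For the same reason, the matrices $\mathbf V_{jk}(q)$ and $\mathbf Q_l(q)$ are Hermitian and all commute, for every $q\in\mathbb R^m$.

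The operator $\mathbf B_j=\mathbf P_j-\sum_k\mathbf V_{jk}p_k$ commutes with every $q_k$, so it is a matrix of polynomials in $q$. The relation $i[\mathbf P_j,\mathbf Q_l]=\delta_{jl}\mathbf I$ now reads

$$\sum_k\mathbf V_{jk}\,\partial_k\mathbf Q_l+i[\mathbf B_j,\mathbf Q_l]=\delta_{jl}\mathbf I. \tag{12}$$

Fix any $q\in\mathbb R^m$. Let $\xi$ be a unit joint eigenvector of all $\mathbf Q_l(q)$ and $\mathbf V_{jk}(q)$, with $\mathbf V_{jk}\xi=v_{jk}\xi$. Taking the expectation of (12) in $\xi$ removes the commutator and gives

$$\sum_kv_{jk}\,\xi^\dagger(\partial_k\mathbf Q_l)\xi=\delta_{jl}.$$

Hence $(v_{jk})$ is invertible. Such vectors $\xi$ span $\mathbb C^n$, so the $mn\times mn$ block matrix $(\mathbf V_{jk}(q))$ is invertible at every real point. The system $\mathbf P_1e=\dots=\mathbf P_me=0$ is therefore equivalent to

$$\partial_ke=\Gamma_ke,\qquad 1\le k\le m, \tag{13}$$

where the $\Gamma_k$ are rational matrix functions whose denominators have no real zeros.

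*Step 3: a frame on $O$.* By (11), $i\mathbf P_j$ acts on sections of the range of $\Pi_b$ as a covariant derivative along $\partial/\partial\varphi_{b,j}$. These derivatives commute, so the connection is flat. The range of $\Pi_b$ thus has a frame of solutions of (13) on $O$.

Let $e$ and $\tilde e$ be two solutions in this range, and let $\chi\in C_c^\infty(O)$. Symmetry of $\mathbf P_j$ gives

$$0=\langle\mathbf P_j\tilde e,\chi e\rangle=-i\int\frac{\partial\chi}{\partial\varphi_{b,j}}\,\tilde e^\dagger e\,dq .$$

Changing variables to $u=\varphi_b(q)$ shows that $\tilde e^\dagger e/|\det\varphi_b'|$ is constant. We may therefore orthogonalize each frame with constant coefficients. Together, the frames give $n$ solutions $e_1,\dots,e_n$ which satisfy a) and b) on $O$, each $\phi_a$ being one of the $\varphi_b$.

*Step 4: continuation.* The system (13) has $n$ independent solutions on $O$, so its integrability conditions hold there. They are rational identities, and hence hold on $\mathbb R^m$. By the Frobenius theorem for linear systems, the $e_a$ extend to analytic, pointwise independent solutions on $\mathbb R^m$. Define

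$$\phi_{a,j}=\frac{e_a^\dagger\mathbf Q_je_a}{e_a^\dagger e_a},\qquad v_{a,jk}=\frac{e_a^\dagger\mathbf V_{jk}e_a}{e_a^\dagger e_a}.$$

The analytic identities

$$\mathbf Q_je_a=\phi_{a,j}e_a,\quad \mathbf V_{jk}e_a=v_{a,jk}e_a,\quad \sum_kv_{a,jk}\,\partial_k\phi_{a,l}=\delta_{jl},\quad e_a^\dagger e_b=\pm\delta_{ab}\det\phi_a'$$

hold on $O$, and therefore everywhere. They give a) and c). Together with $\mathbf P_je_a=0$, they also give b).

*Step 5: growth.* By (F2), rational matrix functions whose denominators have no real zeros are polynomially bounded. By (13), $\phi_{a,j}$ and each of its derivatives is a polynomial in quotients $e_a^\dagger Ne_a/e_a^\dagger e_a$, with $N$ such a matrix function. These are polynomially bounded, and hence so is $|e_a|^2=|\det\phi_a'|$. Finally, each derivative of $e_a$ has the form $Ne_a$, again by (13). This proves d). ∎
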